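# Keeping Disagreement Alive: The Price of Credit Assignment with Delayed and Pseudo-Aggregated Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that sees one outcome after $T$ decisions can search over action sequences, or it can try to recover a per-step pseudo-reward. We determine how much recovery can save when the ideal pseudo-reward is a small table over coarse cells of the state space. The cells need not be Markov, and the outcome need not be a sum. For tables of size polynomial in $T$, the number $K$ of outcomes and the running time $W\ge K$ needed to learn a good policy lie on the frontier

$$\log K\cdot\log W=\tilde\Theta(T).$$

Two disagreement-seeking algorithms attain it. The first has $\sqrt K$ regret for aggregate labels under arbitrary, even adversarial, dynamics. The second handles non-additive labels in any unknown stochastic environment. The lower bound assumes the randomized Exponential Time Hypothesis. It holds with two actions and known deterministic dynamics, on problems that per-step rewards would reduce to one bandit per cell. Thus polynomially many outcomes suffice, but only at nearly the cost of block-level search, and the best possible running time is $2^{\tilde\Theta(\sqrt T)}$.

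## 1 Introduction

A clinic may learn how a course of treatment went only at discharge. A robot may learn only whether it arrived. In such problems the full state is large, but a coarse description, such as a health regime or a box in a maze, often seems enough to say which actions are mistakes.

Treating each sequence of $T$ actions as one decision costs about $A^T$, where $A$ is the number of actions. Gao, Meng and Blanchet (2026) propose to avoid this cost by fitting per-step pseudo-rewards to the delayed labels and exploring where reward models disagree. Their theory concerns a tabular MDP with additive labels. Their experiments go further: they use tables over health regimes and maze boxes, which are not Markov states, and labels that are not sums. We ask whether a correct table of this kind removes the exponential cost.

The obstacle is that the end of a trajectory can cancel the evidence about its beginning. Two reward models may disagree sharply about one decision and still agree about every total that the learner knows how to produce. The learner must therefore keep a disagreement alive until the label arrives. We show that this is always possible, and we identify its computational cost.

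We prove three results. First, for aggregate labels, looking $L$ steps ahead gives regret $\tilde O((SA)^{O(T/L)}\,T\sqrt K)$ at constant noise level, where $S$ is the number of cells. The computation is exponential only in $L$, and nothing is assumed about the dynamics. Second, the same tradeoff holds for learning a policy from non-additive labels. Third, the tradeoff is optimal up to logarithmic factors in the exponent. In particular, tabular credit assignment has no polynomial-time algorithm unless $\mathrm{NP}=\mathrm{RP}$, even when acting greedily on the true table is optimal.

## 2 Related Work

**Trajectory feedback.** Efroni et al. (2021) give efficient algorithms for summed rewards in tabular MDPs. In that setting, Du et al. (2025) find that more frequent sums do little to reduce regret. Chen et al. (2025) treat large state spaces under coverability, through a global optimization step. They also separate outcome feedback from per-step feedback statistically, using generalized linear rewards. We assume no coverability, and our separation is computational and holds for a table.

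**Pseudo-rewards and abstraction.** Writing an outcome as a best value minus per-step regrets goes back at least to Murphy (2003). It is closely related to return decomposition (Arjona-Medina et al., 2019). With per-step rewards, Q-learning is efficient on any aggregation that preserves $Q^*$ (Dong et al., 2019). Our hard instances have such an aggregation.

**Optimism and relaxations.** If time is ignored, polynomial sample bounds in our episodic model can be obtained by optimistic elimination in the style of Jiang et al. (2017) and Du et al. (2021). Dann et al. (2018) show that the optimization in the former method is NP-hard, which does not rule out other methods. Our lookahead program is a lift in the style of Sherali and Adams (1990). We reweight its solutions as is done with pseudo-distributions (Barak et al., 2017), and we count updates by the determinant exchange argument of Awerbuch and Kleinberg (2008).

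**Computational lower bounds.** The closest work is by Kane et al. (2022, 2023) on linear $Q^*$ and $V^*$. For horizon $H$, the later paper proves a time bound $\exp(\tilde\Omega(H^{1/4}))$ with polynomially many features, and $\exp(\tilde\Omega(\sqrt H))$ with quasi-polynomially many. It also gives an $\exp(\tilde O(\sqrt H))$ algorithm for deterministic dynamics. Their rewards are nonlinear functions of the whole trajectory and do not come from a small per-step table. We borrow their plan of playing a satisfiability game in rounds until the informative part of the reward is negligible; see also Weisz et al. (2021). Replacing small rewards by random termination follows Wang et al. (2021). The new element is a game in which table entries cancel one another.

## 3 Problem Formulation

### 3.1 Aggregate and pseudo-aggregate labels over cells

Time is divided into blocks of $T$ steps. At each step the learner sees one of $S$ *cells* and picks one of $A\ge2$ actions. A cell is any finite summary of the situation. At the end of block $k$ the learner receives a label $y_k$.

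Let $d=SA+1$. A *reward model* is a vector $\theta=(v,c)\in\mathbb R^d$, where $v$ is a baseline and $c(s,a)$ is a table of costs. The pseudo-reward is $-c$. For a sequence $\alpha$ of cell-action pairs, let $x(\alpha)$ be its count vector and put $z(\alpha)=(1,-x(\alpha))$. Then

$$\langle z(\alpha),\theta\rangle=v-\sum_{t}c(s_t,a_t).$$

There is an unknown true model $\theta^*=(v^*,c^*)\in[0,1]^d$. The *loss* of a block with trajectory $\tau$ is $\langle x(\tau),c^*\rangle$. Labels are *aggregate* if

$$y_k=\langle z(\tau_k),\theta^*\rangle+\epsilon_k. \tag{1}$$

They are *pseudo-aggregate with error $\eta$* if

$$\big|\mathbb E^\pi y-\langle\mathbb E^\pi z(\tau),\theta^*\rangle\big|\le\eta\quad\text{for every policy }\pi. \tag{2}$$

Policies may be randomized and may use everything seen in the block.

### 3.2 The ideal pseudo-reward

Our structural condition is that every cell has a free action:

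$$\min_a c^*(s,a)=0\quad\text{for all }s. \tag{3}$$

To see what this means, take any episodic environment with a label in $[0,1]$. Let $V^*(h)$ and $Q^*(h,a)$ be the optimal expected labels after history $h$. Telescoping gives

$$\mathbb E^\pi y=\mathbb E\,V^*(h_1)-\mathbb E^\pi\sum_{t=1}^T\big(V^*(h_t)-Q^*(h_t,a_t)\big).$$

So (2) and (3) hold with $\eta=0$ whenever the gap $V^*-Q^*$ depends on the history only through the current cell. The expected loss of a policy is then exactly its suboptimality. This covers tabular MDPs with additive, terminal or goal-reaching labels, using (time, state) as the cell. It also covers $Q^*$-preserving aggregations of arbitrarily large MDPs.

In the block model of Gao et al., conditions (1) and (3) hold if the best per-step reward $g^*$ is the same in every cell. Divide the labels by $T$, and set $v^*=g^*$ and $c^*=(g^*-r)/T$. This case involves no planning, so it isolates credit assignment.

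Some condition like (3) is necessary. With an arbitrary reward table on non-Markov cells, a hidden combination lock requires $A^{\Omega(T)}$ blocks (Krishnamurthy et al., 2016).

### 3.3 Successful learners

A learner plays at most $K$ blocks in total time at most $W\ge K$. It declares one block to be its test before playing it. It *succeeds* if the expected loss of the test block is at most $1/2$. An algorithm with expected total loss at most $K/2$ succeeds by choosing its test uniformly at random.

Running times are polynomial in the bit length of the labels, a dependence we suppress. Sampling from a given rational distribution counts as a polynomial-time operation.

## 4 Method

Fix a lookahead $L\le T$. Divide each block into $J=\lceil T/L\rceil$ *windows* of at most $L$ steps.

### 4.1 Reference model, surrogates, and disagreement

The learner stores $d$ slabs $|\langle n_i,\theta\rangle-u_i|\le\rho_i$ with linearly independent normals. Their intersection $\mathcal B$ starts as $[0,1]^d$. Put $\xi_i(\theta)=(\langle n_i,\theta\rangle-u_i)/\rho_i$. Every model can be written as

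$$\theta=\bar\theta+\sum_{i=1}^d\xi_i(\theta)\,b_i, \tag{4}$$

where $\bar\theta$ is the center of $\mathcal B$ and $\langle n_l,b_i\rangle=\rho_i\mathbf 1\{l=i\}$. We regard $\bar\theta$ as a reference model and the models $\bar\theta+b_i$ as surrogates. Their *disagreement* on $z$ is

$$\Delta(z)=\max_i|\langle z,b_i\rangle|.$$

The update $\mathrm{Cut}(z,u,w)$ is called only when $\Delta(z)\ge2w$. It replaces a slab $i$ attaining this maximum by the slab $|\langle z,\theta\rangle-u|\le w$. Then, as long as some coordinate vector $e_l$ has $\Delta(e_l)\ge1$, it makes the same replacement with $(e_l,\frac12,\frac12)$. A call is *valid* if $|\langle z,\theta^*\rangle-u|\le w$.

### 4.2 Optimism with limited lookahead

Exact optimism would maximize over the models in $\mathcal B$ that satisfy (3), a nonconvex set. We require only that a model can supply free actions for the next $L$ cells, whichever they are.

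Let $\mathcal C=\mathcal B\cap[0,1]^d$. For each sequence $\alpha$ of at most $L$ cell-action pairs, introduce variables $p_\alpha\ge0$ and $q_\alpha\in\mathbb R^d$. Let $U(z)$ be the value of the linear program

$$\begin{aligned}
\max\ \langle z,q_\emptyset\rangle\quad\text{subject to}\quad&p_\emptyset=1,\qquad q_\alpha\in p_\alpha\mathcal C,\\
&(p_\alpha,q_\alpha)=\textstyle\sum_a(p_{\alpha sa},q_{\alpha sa})\quad\text{for all }s\text{ and }|\alpha|<L,\\
&q_\alpha(s,a)=0\quad\text{whenever }(s,a)\text{ occurs in }\alpha.
\end{aligned} \tag{5}$$

It has size $d^{O(L)}$. When $p_\alpha>0$, write $\theta_\alpha=q_\alpha/p_\alpha\in\mathcal C$. This model charges nothing for $\alpha$. For every next cell $s$, it is a convex combination of the models $\theta_{\alpha sa}$.

### 4.3 Carrying disagreement to the label

With aggregate labels, the learner solves (5) at the start of each window, taking $z$ to be the feature vector of the block so far. It then follows the *greedy rule*: after window history $\alpha$, in cell $s$, play an action with $p_{\alpha sa}>0$ that maximizes $\langle z,\theta_{\alpha sa}\rangle$.

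If disagreement falls by a large factor across a window, then $U(z)$ is an accurate estimate of $\langle z,\theta^*\rangle$. The learner can then cut without any label. Otherwise disagreement survives to the end of the block, where ridge regression measures it. Algorithm 1 in Appendix A gives the details.

### 4.4 Extension to pseudo-aggregate labels

Condition (2) constrains only averages over trajectories, and disagreements of opposite signs can cancel in an average. We therefore form $d+1$ randomized continuations from one solution of (5). Set $\xi_0\equiv0$ and

$$p^i_\alpha=p_\alpha\big(2+\xi_i(\theta_\alpha)\big),\qquad i=0,\dots,d, \tag{6}$$

with $p^i_\alpha=0$ when $p_\alpha=0$. This quantity is linear in $(p_\alpha,q_\alpha)$, so $p^i_\alpha=\sum_ap^i_{\alpha sa}$. *Continuation $i$* plays $a$ with probability $p^i_{\alpha sa}/p^i_\alpha$. For $i\ge1$ it favors models that lean toward surrogate $i$. Algorithm 2 tries all the continuations and keeps one whose mean feature vector preserves disagreement.

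## 5 Theory: The Frontier Between Labels and Computation

**Assumption 1 (Free Actions).** *The model $\theta^*\in[0,1]^d$ satisfies (3).*

**Assumption 2 (Aggregate Labels).** *Equation (1) holds, and $\epsilon_k$ is $\sigma$-subGaussian given the past and $\tau_k$. Cells may be chosen by an adaptive adversary, and no resets are required.*

**Assumption 3 (Pseudo-Aggregate Labels).** *Each block is a fresh episode of one unknown environment, with arbitrary hidden state and stochastic dynamics. Labels lie in $[0,1]$ and satisfy (2).*

Let $\mathrm{Reg}(K)$ be the total loss of $K$ blocks. The notation $\tilde O$ hides logarithms of $d,T,K,1/\varepsilon$ and $1/\delta$.

**Theorem 1 (Regret under arbitrary dynamics).** *Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 1 has*

$$\mathrm{Reg}(K)\le\tilde O\big((4d)^{J+1}(\sigma+T)\sqrt K\big).$$

*Its time per block is polynomial in $d^L$, $T$, $\log K$ and the bit length of its parameters.*

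*Proof.* See Appendix B.2. □

**Theorem 2 (Learning from non-additive labels).** *Let $\varepsilon,\delta\in(0,1)$. Suppose Assumptions 1 and 3 hold with $\eta\le\varepsilon(16d)^{-J}/8$. With probability at least $1-\delta$, Algorithm 2 returns a policy with expected loss at most $\varepsilon$. It uses*

$$\tilde O\big((16d)^{2J+4}\,T^4/\varepsilon^2\big)$$

*blocks, and its time is polynomial in this number and in $d^L$.*

*Proof.* See Appendix B.3. □

The randomized Exponential Time Hypothesis (rETH) asserts that bounded-error algorithms for 3-SAT need time exponential in the number of variables. By sparsification (Impagliazzo et al., 2001), it implies the form we use: for some $\gamma>0$, no such algorithm decides formulas with $m$ clauses in time $2^{\gamma m}\mathrm{poly}(m)$.

**Theorem 3 (Hardness of tabular credit assignment).** *Under rETH there is $\kappa>0$ with the following property. Consider instances with $A=2$, $S=T^4$, binary labels and $v^*=1$, whose dynamics are given to the learner as a polynomial-time program. Suppose a learner with budgets $K(T)\le W(T)$ succeeds on all such instances that satisfy Assumptions 1 and 3 with error $\eta(T)$. Put $Q=\min\{K,1/\eta\}$. Suppose that for large $T$, $Q\ge2$ is nondecreasing and $\lceil\log_2Q\rceil$ is computable in time $\mathrm{poly}(T)$. Then*

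$$\log_2W(T)\cdot\log_2Q(T)\ge\kappa T\quad\text{for infinitely many }T.$$

*For $\eta=0$, the conclusion already follows from success on either of these subfamilies:*

*(a) instances with deterministic dynamics that also satisfy Assumption 2 with $\sigma=1/2$;*

*(b) instances in which all nonzero costs are equal and at least $1/T$.*

*Without rETH, a polynomial-time learner for either subfamily would imply $\mathrm{NP}=\mathrm{RP}$.*

*Proof.* See Section 6 and Appendix B.4. □

**Corollary 1 (The frontier).** *Fix $C\ge4$ and consider instances with $S,A,\sigma\le T^C$. Under Assumption 1, together with either Assumption 2 or Assumption 3 with $\eta=0$, successful learning has the complexity shown in the first three rows. The last row concerns Assumption 3.*

| Blocks allowed | Sufficient time | Necessary time under rETH |
|---|---|---|
| $\mathrm{poly}(T)$ | $2^{O(T\log T)}$ | $2^{\Omega(T/\log T)}$ |
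| $2^{O(T^\nu\log T)}$, $\ 0\le\nu\le\frac12$ | $2^{O(T^{1-\nu}\log T)}$ | $2^{\Omega(T^{1-\nu}/\log T)}$ |
| Unlimited | $2^{O(\sqrt T\log T)}$ | $2^{\Omega(\sqrt T)}$ |
| Unlimited, with $\eta=1/\mathrm{poly}(T)$ | $2^{O(T\log T)}$ | $2^{\Omega(T/\log T)}$ |

*Upper bounds hold for a suitable polynomial or constant in the first column. Lower bounds hold for every such choice, for infinitely many $T$.*

*Proof.* See Appendix B.5. □

## 6 Hard Environments

### 6.1 Tokens

Take a 3-CNF formula with $m$ clauses, and call its $3m$ literal occurrences *positions*. Two distinct positions *conflict* if they lie in the same clause or carry opposite literals. A *solution* is a set of $m$ pairwise non-conflicting positions. It contains exactly one position from each clause, and one exists exactly when the formula is satisfiable.

The dynamics below depend only on the formula. The costs also depend on a fixed solution $\Sigma$. Write $[f]=1$ if position $f$ lies in $\Sigma$, and $[f]=0$ otherwise. Add a symbol $\top$ with $[\top]=1$.

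The environment holds tokens of two kinds. A *single* $f$ is a position or $\top$, and has value $[f]$. A *pair* $(f,g)$, where $g$ is a position, has value $[f][g]$. The environment also keeps a weight $\omega$ and a debt $D$.

### 6.2 Dynamics and costs

Fix $R\ge5$ with $24mR\le T$. A block starts with $\omega=1$, $D=4mR$, an empty pool of pairs, and a queue of $4mR$ copies of $\top$. It has $R$ rounds, each with three stages.

1. **Expand and duel.** While the queue is nonempty, remove a single $f$. Take the first clause that has no position among the second entries of the pool. Add the three pairs $(f,g)$, for $g$ in that clause, to the pool. While two pairs in the pool have conflicting second entries, show the first two such pairs to the learner. The learner deletes one and pays $\omega$ times its value. If $m$ pairs remain after these duels, the block is *solved* and the game stops.

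2. **Split.** Show each pair $(f,g)$ of the pool in turn. One action deletes it, at price $\omega[f][g]$. The other replaces it by the singles $f$ and $g$ in the queue and adds $\omega$ to $D$, at price $\omega(1-[f])(1-[g])$.

3. **Rescale.** Duplicate every single in the queue. In family (a), halve $\omega$. In family (b), keep $\omega=1$ and empty the queue with probability $1/2$.

Only duels and splits take a time step. The cell records the type of step, $\omega$, and the pair or pairs shown. After the game ends, an idle cell is shown until step $T$.

Let $B=5mR$, and let $c^*$ be the price divided by $B$. Idle and unused cells have zero cost. Let $X$ be $\omega$ times the total value of all tokens held, and let $Z=X-D$. The label is Bernoulli with mean $1+Z/B$, evaluated at the end of the block.

Unless the learner solves the formula, duels leave fewer than $m$ pairs in every round. The number of tokens therefore stays bounded while their weight, or their chance of survival, halves. The learner pays a large total, but that total reveals almost nothing about $\Sigma$.

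## 7 Discussion

The hardness comes from combining coarse cells with aggregation. With per-step rewards, our instances are solved by running a two-armed bandit in each cell. With summed rewards on a small Markov state space, efficient algorithms are known. Family (a) is also a communicating MDP of diameter at most $2T$ when restarted after each block, and a piecewise-constant surrogate describes its reward exactly. So a correct surrogate does not by itself give any polynomial-time method a polynomial guarantee, unless $\mathrm{NP}=\mathrm{RP}$. Family (b) shows that tiny costs are not the cause.

The results have several limits. The bounds on $\log K\cdot\log W$ differ by a factor of order $\log^2T$. Theorem 2 bounds sample complexity and does not give $\sqrt K$ regret. The algorithms are theoretical constructions, and we make no claim about the bootstrap-based method of Gao et al. on its benchmarks. Finally, the hard environments have exponentially many underlying states. We do not know whether polynomially many hidden states already make the problem hard.

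## 8 Conclusion

A tabular ideal pseudo-reward is enough to learn from polynomially many delayed outcomes, without Markov cells or additive labels. Seeking disagreement achieves this when the disagreement is carried to the end of the block. Under rETH, the exponential cost of delay nevertheless remains. It can be divided between labels and computation, and the best division lowers the exponent from about $T$ to about $\sqrt T$.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

J. Arjona-Medina et al. RUDDER: Return decomposition for delayed rewards. *NeurIPS*, 2019.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.

B. Barak, P. Kothari, and D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. *STOC*, 2017.

F. Chen, Z. Jia, A. Rakhlin, and T. Xie. Outcome-based online reinforcement learning: Algorithms and fundamental limits. arXiv:2505.20268, 2025.

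C. Dann et al. On oracle-efficient PAC RL with rich observations. *NeurIPS*, 2018.

S. Dong, B. Van Roy, and Z. Zhou. Provably efficient reinforcement learning with aggregated states. Preprint, 2019.

S. Du et al. Bilinear classes: A structural framework for provable generalization in RL. *ICML*, 2021.

Y. Du, A. Winnicki, G. Dalal, S. Mannor, and R. Srikant. Reinforcement learning with segment feedback. *ICML*, 2025.

Y. Efroni, N. Merlis, and S. Mannor. Reinforcement learning with trajectory feedback. *AAAI*, 2021.

H. Gao, J. Meng, and J. Blanchet. Seeking disagreement: Online credit assignment with delayed and pseudo-aggregated rewards. Manuscript, 2026.

R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.

N. Jiang et al. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.

D. Kane, S. Liu, S. Lovett, and G. Mahajan. Computational-statistical gaps in reinforcement learning. *COLT*, 2022.

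D. Kane, S. Liu, S. Lovett, G. Mahajan, C. Szepesvári, and G. Weisz. Exponential hardness of reinforcement learning with linear function approximation. arXiv:2302.12940, 2023.

A. Krishnamurthy, A. Agarwal, and J. Langford. PAC reinforcement learning with rich observations. *NeurIPS*, 2016.

S. Murphy. Optimal dynamic treatment regimes. *JRSS B*, 2003.

H. Sherali and W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.*, 1990.

Y. Wang, R. Wang, and S. Kakade. An exponential lower bound for linearly realizable MDPs with constant suboptimality gap. *NeurIPS*, 2021.

G. Weisz, P. Amortila, and C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*, 2021.

## A Disagreement-Preserving Algorithms

Write $\lfloor U\rfloor_w$ for $U$ rounded down to a multiple of $w$. If (5) is ever infeasible, the learner stops updating and uses an arbitrary policy. This happens only on the failure events of the proofs.

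**Algorithm 1 (Aggregate labels).** Let

$$\beta=\Big\lceil\sigma\sqrt{d\log(1+K/d)+2\log(1/\delta)}+(T+1)\sqrt d\,\Big\rceil.$$

In block $k=1,\dots,K$:

1. Set $V_k=(T+1)^2I+\sum_{l<k}z(\tau_l)z(\tau_l)^\top$ and $\hat\theta_k=V_k^{-1}\sum_{l<k}y_lz(\tau_l)$.
2. For $j=0,\dots,J-1$, let $z_j$ be the feature vector of the first $j$ windows. Solve (5) at $z_j$, and play window $j+1$ by the greedy rule. Put $z_J=z(\tau_k)$.
3. Let $w_J$ be the least integer power of two that is at least $\beta\|z_J\|_{V_k^{-1}}$. Put $w_j=(4d)^{J-j}w_J$.
4. If some $j\in\{1,\dots,J\}$ has $\Delta(z_j)\ge2w_j$, take the largest such $j$ and call $\mathrm{Cut}(z_j,u,w_j)$. Here $u=\langle z_J,\hat\theta_k\rangle$ if $j=J$, and $u=\lfloor U(z_j)\rfloor_{w_j}$ otherwise.

**Algorithm 2 (Pseudo-aggregate labels).** Let $w_j=\frac\varepsilon2(16d)^{-j}$ and $\zeta=w_J/4$. Put

$$N_b=\Big(1+\Big\lfloor d\log_2\frac{T+1}{w_J}\Big\rfloor\Big)\big(J(d+1)+1\big),\qquad n=\Big\lceil\Big(\frac{dT}\zeta\Big)^2\log\frac{2dN_b}\delta\Big\rceil.$$

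For a policy $\pi$ defined on the first $j$ windows, let $z^\pi$ be the mean feature vector of those windows. To *estimate* it, average over a batch of $n$ fresh blocks, finishing each block arbitrarily.

Each pass starts with the empty policy $\pi$ and $\hat z=z(\emptyset)$.

1. For $j=0,\dots,J-1$, solve (5) at $\hat z$. Let $\pi^i$ be $\pi$ followed by continuation $i$ in window $j+1$. Obtain estimates $\hat z^i$ of $z^{\pi^i}$ for $i=0,\dots,d$. Apply the first rule that fits:
   - (i) If some $i$ has $\Delta(\hat z^i)\ge2w_{j+1}$, set $(\pi,\hat z)\leftarrow(\pi^i,\hat z^i)$.
   - (ii) If $\Delta(\hat z)\ge2w_j$, call $\mathrm{Cut}(\hat z,\lfloor U(\hat z)\rfloor_{w_j},w_j)$ and start a new pass.
   - (iii) Otherwise set $(\pi,\hat z)\leftarrow(\pi^0,\hat z^0)$.
2. If $\Delta(\hat z)<2w_J$, return $\pi$. Otherwise let $\hat y$ be the average label of a fresh batch under $\pi$, call $\mathrm{Cut}(\hat z,\hat y,w_J)$, and start a new pass.

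## B Theoretical Appendix

### B.1 Cuts and optimism

**Lemma 1.** *Suppose every call to Cut has $\|z\|_1\le T+1$ and $w\ge w_{\min}$, where $w_{\min}\le1$. Then:*

1. *There are at most $d\log_2((T+1)/w_{\min})$ slab replacements in total.*
2. *Between calls, $|\Delta(z)-\Delta(z')|\le\|z-z'\|_1$ for all $z,z'$.*
3. *If all calls so far are valid, then $\theta^*\in\mathcal B$, program (5) is feasible, and $U(z)\ge\langle z,\theta^*\rangle$ for every $z$.*

*Proof.* Let $G$ have rows $n_i/\rho_i$, so that $G^{-1}$ has columns $b_i$. Replacing row $i$ by $z/w$ multiplies the determinant by $\langle z,b_i\rangle/w$, which has absolute value at least 2. In particular, the normals stay independent. Initially $|\det G|\ge1$. Every row has Euclidean norm at most $(T+1)/w_{\min}$, so Hadamard's inequality gives the first claim.

Between calls, $\Delta(e_l)<1$ for all $l$. Thus $\|b_i\|_\infty<1$ for all $i$, which gives the second claim.

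Valid slabs and coordinate slabs contain $\theta^*$. Choose a free action $a^*(s)$ in each cell. Set $p_\alpha=1$ if $\alpha$ always follows $a^*$, set $p_\alpha=0$ otherwise, and put $q_\alpha=p_\alpha\theta^*$. This point is feasible for (5) and has value $\langle z,\theta^*\rangle$. □

### B.2 Proof of Theorem 1

**Step 1: Ridge confidence.** We use Theorem 2 and Lemma 11 of Abbasi-Yadkori et al. (2011). Since $\|z(\tau_k)\|_2\le T+1$ and $\|\theta^*\|_2\le\sqrt d$, they give the following two bounds, the first with probability at least $1-\delta$:

$$\|\hat\theta_k-\theta^*\|_{V_k}\le\beta\ \ \text{for all }k\le K,\qquad\sum_{k\le K}\|z(\tau_k)\|^2_{V_k^{-1}}\le2d\log(1+K/d). \tag{7}$$

Work on this event.

**Step 2: One window.** Suppose all earlier cuts were valid. Let $\alpha$ be the sequence played in window $j+1$. Along the window, $\langle z_j,\theta_\alpha\rangle$ starts at $U(z_j)$. It never decreases, because the greedy rule picks the largest term of a convex combination.

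Since $\theta_\alpha$ charges nothing for $\alpha$, we have $\langle z_j,\theta_\alpha\rangle=\langle z_{j+1},\theta_\alpha\rangle$. Both $\theta_\alpha$ and $\theta^*$ lie in $\mathcal B$, so (4) gives $\langle z_{j+1},\theta_\alpha-\theta^*\rangle\le2d\Delta(z_{j+1})$. Together with $c^*\ge0$ and Lemma 1, this yields

$$\langle z_{j+1},\theta^*\rangle\le\langle z_j,\theta^*\rangle\le U(z_j)\le\langle z_{j+1},\theta^*\rangle+2d\Delta(z_{j+1}). \tag{8}$$

This holds for every sequence of cells.

**Step 3: Cuts are valid and rare.** We argue by induction over blocks. A cut at $j=J$ is valid by (7). For a cut at $j<J$, maximality of $j$ gives $\Delta(z_{j+1})<2w_{j+1}$. By (8), $\langle z_j,\theta^*\rangle$ lies in $[U(z_j)-w_j,U(z_j)]$. So does $u$, and hence the cut is valid.

We have $V_k\preceq K(T+1)^2I$, $\|z_J\|_2\ge1$ and $\beta\ge T+1$. Therefore all widths are at least $1/\sqrt K$. By Lemma 1, at most $d\log_2((T+1)\sqrt K)$ blocks have a cut. Each loses at most $T$.

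**Step 4: Blocks without a cut.** In such a block, $\Delta(z_{j+1})<2w_{j+1}$ for all $j<J$. By (8), the loss in window $j+1$ is $\langle z_j-z_{j+1},\theta^*\rangle\le w_j$. The block therefore loses at most

$$2w_0\le4(4d)^J\beta\|z(\tau_k)\|_{V_k^{-1}}.$$

Cauchy–Schwarz and (7) give

$$\mathrm{Reg}(K)\le4(4d)^J\beta\sqrt{2dK\log(1+K/d)}+dT\log_2\big((T+1)\sqrt K\big).$$

**Step 5: Running time.** Each block solves $J$ linear programs of size $d^{O(L)}$. Their values are rounded before being stored in a slab, so bit lengths do not compound across cuts. All other operations take polynomial time. □

### B.3 Proof of Theorem 2

**Step 1: Accurate estimates.** Every pass but the last makes a cut. By Lemma 1, the algorithm uses at most $N_b$ batches, whether or not its cuts are valid.

Each coordinate of a feature vector ranges over an interval of length at most $T$. Apply Hoeffding's inequality to each batch, conditionally on the past, and take a union bound. With probability at least $1-\delta$, every feature estimate has $\ell_1$ error at most $\zeta$, and every label average has error at most $\zeta$. Work on this event.

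**Step 2: The reweighting identity.** Suppose $\theta^*\in\mathcal B$. Fix a policy $\pi$ for the first $j$ windows and any feasible point of (5). We claim that

$$\langle z^\pi,\theta_\emptyset\rangle\le\langle z^{\pi^0},\theta^*\rangle+6d\max_{0\le i\le d}\Delta(z^{\pi^i}). \tag{9}$$

Let $\alpha$ be the sequence played in window $j+1$. Let $\Gamma(\alpha)$ be the probability that, after $\pi$, the environment shows the cells of $\alpha$ when given the actions of $\alpha$. A continuation uses only the window history and fresh randomness, and its action probabilities telescope. Hence under $\pi^i$ the probability of $\alpha$ is $\Gamma(\alpha)p^i_\alpha/\lambda_i$, where $\lambda_i=p^i_\emptyset\in[1,3]$. No Markov property is used here.

Let $\mathbb E$ denote expectation under $\pi^0$, which gives $\alpha$ probability $\Gamma(\alpha)p_\alpha$. Put $\tilde z=z^\pi-(0,x(\alpha))$. By (6),

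$$z^{\pi^0}=\mathbb E\tilde z,\qquad\lambda_iz^{\pi^i}=\mathbb E\big[(2+\xi_i(\theta_\alpha))\tilde z\big].$$

Under $\pi^0$, the models along the window form a martingale, since $\sum_aq_{\alpha sa}=q_\alpha$ for every next cell $s$. Also, $\theta_\alpha$ charges nothing for $\alpha$. Therefore

$$\langle z^\pi,\theta_\emptyset\rangle=\mathbb E\langle z^\pi,\theta_\alpha\rangle=\mathbb E\langle\tilde z,\theta_\alpha\rangle.$$

Subtract $\langle z^{\pi^0},\theta^*\rangle=\mathbb E\langle\tilde z,\theta^*\rangle$ and expand by (4):

$$\begin{aligned}
\langle z^\pi,\theta_\emptyset\rangle-\langle z^{\pi^0},\theta^*\rangle
&=\sum_{i=1}^d\mathbb E\big[(\xi_i(\theta_\alpha)-\xi_i(\theta^*))\langle\tilde z,b_i\rangle\big]\\
&=\sum_{i=1}^d\big\langle\lambda_iz^{\pi^i}-(2+\xi_i(\theta^*))z^{\pi^0},\,b_i\big\rangle.
\end{aligned}$$

Both coefficients lie in $[1,3]$, which proves (9).

**Step 3: When rule (i) does not apply.** Suppose all earlier cuts were valid and rule (i) does not apply at stage $j$. By Lemma 1, for every $i$,

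$$\Delta(z^{\pi^i})\le2w_{j+1}+\zeta\le\tfrac94w_{j+1}.$$

Both $\theta_\emptyset$ and $\theta^*$ lie in $[0,1]^d$. Replacing $z^\pi$ by $\hat z$ thus changes their predictions by at most $\zeta$. Since $\frac{27}2dw_{j+1}+2\zeta\le w_j$, inequality (9) gives

$$\langle\hat z,\theta^*\rangle\le U(\hat z)\le\langle z^{\pi^0},\theta^*\rangle+w_j-\zeta.$$

Nonnegativity of the costs gives

$$\langle z^{\pi^0},\theta^*\rangle\le\langle z^\pi,\theta^*\rangle\le\langle\hat z,\theta^*\rangle+\zeta.$$

Combining these two chains,

$$0\le U(\hat z)-\langle\hat z,\theta^*\rangle\le w_j,\qquad\langle z^\pi-z^{\pi^0},\theta^*\rangle\le w_j. \tag{10}$$

**Step 4: All cuts are valid.** The first part of (10) shows that a cut under rule (ii) is valid. For a cut at the end of a pass, (2) gives $|\langle\hat z,\theta^*\rangle-\hat y|\le2\zeta+\eta\le w_J$, because $\eta\le\zeta$. Validity of all cuts follows by induction.

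**Step 5: Conclude.** If rule (i) applies at stage $j$, the next stage begins with $\Delta(\hat z)\ge2w_{j+1}$. That stage must apply rule (i) again or cut. A pass that uses rule (i) therefore ends with a cut.

So the pass that returns a policy uses only rule (iii). By (10), the expected loss of this policy in window $j+1$ is at most $w_j$. The total is at most $2w_0=\varepsilon$.

The number of blocks is at most $nN_b=\tilde O((16d)^{2J}d^4T^2J^2/\varepsilon^2)$. The time bound follows as in Appendix B.2. □

### B.4 Proof of Theorem 3

**Step 1: The game is well defined.** Second entries in the pool are always distinct, because each expansion uses a clause that is not represented. After the duels they are pairwise non-conflicting. If there are $m$ of them, they form a solution. Otherwise some clause is not represented, and the next expansion is possible.

A completed round splits at most $m-1$ pairs, so it passes fewer than $4m$ singles to the next round. Every time step of the game removes one pair, and every expansion creates three. The game therefore takes at most $12mR+12m(R-1)\le T$ steps.

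There are at most $12m^2$ possible pairs, and cells show at most $R$ different weights. The number of cells is thus at most $R(144m^4+12m^2)+1\le T^4$. We pad with unused cells.

**Step 2: Every cell has a free action.** Suppose the formula has a solution $\Sigma$. In a duel, the two second entries conflict, so one of the two pairs has value zero. In a split, $[f][g]$ and $(1-[f])(1-[g])$ cannot both equal one. Given $\Sigma$, every price depends only on the cell and the action. Assumption 1 follows.

**Step 3: The label accounts for the costs.** Initially $Z=0$. An expansion preserves $Z$, since exactly one position of each clause lies in $\Sigma$. Deleting a pair lowers $Z$ by the price paid. Replacing a pair by two singles changes $Z$ by

$$\omega\big([f]+[g]-[f][g]-1\big)=-\omega(1-[f])(1-[g]),$$

which is again minus the price. Rescaling preserves $Z$ in family (a), and preserves its conditional mean in family (b).

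We always have $4mR\le D\le B$, so $Z\ge-B$. After each rescaling, $Z\le4m-4mR\le0$, and no other operation increases $Z$. Hence $1+Z/B\in[0,1]$.

In family (a), the loss of the block equals $-Z/B$. So Assumption 2 holds with $\sigma=1/2$, and Assumption 3 holds with $\eta=0$. In family (b), the same identity holds in expectation under every policy, which gives Assumption 3 with $\eta=0$. Its nonzero costs all equal $1/B\ge1/T$.

**Step 4: A successful learner solves the formula.** Let $F$ be the event that a given block is not solved. On $F$, at most $4m$ tokens remain at the end. In family (a) their weight is $2^{-R}$. In family (b), none remain unless all $R$ coin flips spared the queue. Thus under every policy, at the end of the block,

$$\mathbb E[X\mathbf 1_F]/B\le2^{-R}. \tag{11}$$

Since $Z\le0$ and $D\ge\frac45B$, the expected loss is at least $\frac45\Pr(F)-2^{-R}$. If the expected loss of the test block is at most $1/2$, then

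$$\Pr(F)\le\tfrac54\big(\tfrac12+\tfrac1{32}\big)<\tfrac23.$$

So the test block is solved with probability at least $1/3$. This argument does not depend on how the labels of earlier blocks were generated.

**Step 5: Simulation without the solution.** Define the *blind environment* by changing the mean label of unsolved blocks to $1-D/B$. By (11), it satisfies Assumption 3 with error $2^{-R}$ and the same $\theta^*$. Up to the first solved block, it can be simulated from the formula alone.

Take $R=R(T)=\lceil\log_2Q(T)\rceil+5$. There are two cases.

- If $Q=1/\eta$, the blind environment is itself an allowed instance. By Step 4, the learner solves some block in it with probability at least $1/3$.
- If $Q=K$, couple the blind and exact environments, using shared uniform variables to draw the labels. By (11), the two runs differ with probability at most $K2^{-R}\le1/32$. By Step 4, the learner solves some block in the blind environment with probability at least $1/3-1/32$.

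Now run the simulation on any formula, stop the learner after time $W(T)$, and accept if a block is solved. An unsatisfiable formula is never accepted. A satisfiable one is accepted with probability greater than $1/4$. Constantly many repetitions decide 3-SAT in time $W(T)\,\mathrm{poly}(T)$, provided that $T\ge24mR(T)$.

**Step 6: Choice of the horizon.** Suppose $\log_2W\cdot\log_2Q<\kappa T$ for all large $T$. Since $Q\le W$, we have $R(T)=O(\sqrt T)$. Given a large $m$, the least $T$ with $T\ge24mR(T)$ therefore exists, is $O(m^2)$, and can be found in polynomial time.

By minimality and monotonicity, $T-1<24mR(T-1)\le24mR(T)$. Hence

$$T\le24mR(T)\le168\,m\log_2Q(T).$$

It follows that $\log_2W(T)<168\kappa m$. For $\kappa=\gamma/168$, Step 5 contradicts rETH.

Finally, if $W$ is polynomial, take $K=Q=W$. Then $T=O(m\log m)$, and Step 5 is a polynomial-time algorithm for 3-SAT with one-sided error. This gives $\mathrm{NP}=\mathrm{RP}$. □

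### B.5 Proof of Corollary 1

**Upper bounds.** Take $L=\lceil T^{1-\nu}\rceil$, so that $J\le\lceil T^\nu\rceil\le L$. Under Assumption 2, apply Theorem 1 with $\delta=1/(4T)$ and with $K=T^{O(J)}$ large enough that the regret bound is at most $K/4$. The expected total loss is then at most $K/2$.

Under Assumption 3, apply Theorem 2 with $\varepsilon=1/4$ and $\delta=1/8$. By (2), every policy has expected loss at most $1+\eta\le2$, so the learner succeeds by playing the returned policy as its test.

In both cases $W=T^{O(L)}$. The choice $\nu=0$ gives the first and last rows, and $\nu=1/2$ gives the third.

**Lower bounds.** Suppose a time bound in the last column were met for all large $T$, with a sufficiently small constant in the exponent. Use that bound as $W$. Use the smaller of $W$ and the block allowance as $K$. In each row, $\log_2W\cdot\log_2Q<\kappa T$ for all large $T$, which contradicts Theorem 3. Family (a) gives the same conclusion under Assumption 2. □
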